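# The Operating Regime of Quantized Sparsification with Error Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qsparse-local-SGD quantizes the $k$ largest entries of each update and stores the error for later rounds. Its analysis requires the composed operator to be a contraction, which holds only if the quantizer is fine enough or its output is scaled down. We ask what happens outside this operating regime, and find that the answer depends on the norm that sets the quantization grid. For the Euclidean QSGD quantizer with $s$ levels and scaling $\lambda\le1$, the memory is stable if and only if $\lambda\sqrt k<2s$. Above this threshold, noisy updates make it grow exponentially almost surely, for every fixed learning rate. The proof rests on a quantity that no outcome of the rounding can decrease. For max-norm quantizers there is no threshold. With $s\ge2$ and no scaling, the worst-case memory in dimension $d$ is $\Theta(d/k+\sqrt d/s)$ times the update size. Any scaling that restores contraction can make it larger by a polynomial factor.

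## 1 Introduction

In distributed stochastic gradient descent (SGD), $R$ workers minimize $f=\frac1R\sum_r f^{(r)}$ over $\mathbb R^d$ by sending updates to a master. For large models these messages can dominate the cost of training. The Qsparse-local-SGD algorithm of Basu, Data, Karakus and Diggavi [BDKD19] reduces this cost in three ways:

1. *Local computation:* a worker takes $H$ steps between messages.
2. *Sparsification:* it keeps only the $k$ largest entries of its update.
3. *Quantization:* it rounds these entries at random to a coarse grid.

Whatever is not transmitted goes into a local memory and is added to the next update. The method works as long as this memory stays small.

Let $\beta$ be the relative variance of the quantizer. The memory is bounded in [BDKD19] either in the *operating regime* $\beta<1$, which for QSGD reads $k<s^2$, or after the messages are divided by $1+\beta$. Their bounds always favor the scaled operator. Their ImageNet experiments, however, use the unscaled operator with 4 bits and up to $k=1000$ entries per tensor, and find it at least as good as the scaled one.

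This raises the question of whether the operating regime belongs to the algorithm or only to its analysis. A one-step calculation cannot decide it. An operator may expand some vectors and still be stable under iteration, because the residual of a bad vector need not be bad. We answer the question for the two standard normalizations of the quantizer.

### 1.1 Related Work

Error compensation was used in [SFD+14] and analyzed for contractive operators in [SCJ18, KRSJ19, SK19]. Unbiased quantizers [AGL+17, WXY+17] enter this theory through scaling [KRSJ19, BDKD19, RSF21], and [CYR22] optimizes the scaling for operators with both bias and variance. Composing $\mathrm{Top}_k$ with exponentially spaced levels also gives a contraction [BHRS20]. The tight analyses in [BTD25, BTD26] assume contraction and study the choice of learning rate. The counterexamples in [KRSJ19, BHRS20] concern compression without memory.

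The work closest to our divergence result is [WHHZ18]. It compensates a fraction $\alpha$ of the QSGD error and bounds the memory when $\alpha<2/(1+\beta)$. It observes a failure to converge for a larger $\alpha$, but proves no converse. We know of no earlier proof that error-compensated QSGD diverges.

For our stability result, the closest idea is that a uniform quantizer contracts the max norm, as used in [MSL20, YZY+22]. This alone does not cover the composed operator, because $\mathrm{Top}_k$ does not strictly contract the max norm and the quantizer does not contract the Euclidean norm.

### 1.2 Contributions

For the Euclidean quantizer we determine the stability region exactly, for every $d,k,s$ and every scaling $\lambda\in(0,1]$ (Theorem 1). Without scaling it is $k<4s^2$. Our main result is almost sure exponential divergence beyond the boundary (Theorem 2 and Corollary 1). Theorem 3 gives a dimension-free growth rate for plain QSGD.

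For max-norm quantizers we show that the unscaled operator contracts a mixed norm, so it is stable for every $k$. We determine its memory up to an absolute constant and separate it from every contractive scaling (Theorem 4). Theorem 5 gives the resulting convergence rate.

### 1.3 Paper Organization

Section 2 defines the operators. Sections 3 and 4 treat the Euclidean and max-norm quantizers, each with main results followed by proof outlines. The appendices complete the proofs.

## 2 Operators and Error Compensation

Throughout, $\|\cdot\|$ is the Euclidean norm, and $s\ge1$ and $1\le k\le d$ are integers.

### 2.1 Composition of Quantization and Sparsification

**Definition 1 (Stochastic quantizer [AGL+17]).** Let $q\in\{2,\infty\}$. Set $Q^q_s(0)=0$, and for $x\ne0$ set
$$Q^q_s(x)_i=\operatorname{sign}(x_i)\,n_i\,\|x\|_q/s .$$
Here the $n_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ are independent, with means $y_i=s|x_i|/\|x\|_q$.

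Let $S(x)$ index $k$ entries of $x$ of largest magnitude, with ties broken by a fixed rule. The operator $\mathrm{Top}_k$ sets all other entries to zero. We study
$$\mathcal C(x)=\lambda\,Q(\mathrm{Top}_k x),\qquad 0<\lambda\le1,$$
and write $x'=x-\mathcal C(x)$ for the residual. Following [SCJ18], we call $\mathcal C$ a *compression operator* with coefficient $\gamma>0$ if $\mathbb E\|x'\|^2\le(1-\gamma)\|x\|^2$ for all $x$.

### 2.2 Error Compensation

In round $t$ of synchronous Qsparse-local-SGD, each worker starts from the global model $x_t$ and takes $H$ SGD steps with learning rate $\eta$. Its update $u_t$ is $\eta$ times the sum of these stochastic gradients. Starting from $m_0=0$, it computes
$$z_t=m_t+u_t,\qquad m_{t+1}=z_t-\mathcal C(z_t),\tag{1}$$
and sends $\mathcal C(z_t)$. The master subtracts the average message from $x_t$.

We study (1) for general inputs $u_t$. Let $\mathcal F_t$ be the history before round $t$. The input may depend on $\mathcal F_t$, and each application of $\mathcal C$ uses fresh randomness.

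**Definition 2 (Memory gain).** The gain $\Gamma(\mathcal C)\in[0,\infty]$ is the supremum of $(\mathbb E\|m_t\|^2)^{1/2}$ over all $t$ and all inputs with $\sup_j\mathbb E\|u_j\|^2\le1$.

For a compression operator, Minkowski's inequality gives the known bound $\Gamma\le\sum_{j\ge1}(1-\gamma)^{j/2}\le2/\gamma$.

## 3 Euclidean Normalization

In this section $\mathcal C=\lambda Q_s^2\mathrm{Top}_k$. Define
$$\tau=\frac s\lambda\ge1,\qquad h(x)=\frac{\|\mathrm{Top}_kx\|}{\tau},\qquad W(x)=\|\mathrm{Top}_kx\|_1-2\tau\|\mathrm{Top}_kx\| .$$
Every entry of $\mathcal C(x)$ is an integer multiple of the grid width $h(x)$.

### 3.1 Assumptions

We call the inputs *noisy* if they satisfy the following two conditions.

1. **Bounded second moment:** $\mathbb E[\|u_t\|^2\mid\mathcal F_t]\le G^2$ for all $t$.
2. **Nondegeneracy:** there is $a>0$ such that, for each $\rho>0$, the probability $\Pr[\|u_t-ae\|\le\rho\mid\mathcal F_t]$ has a positive lower bound that is uniform over $t$, histories and unit vectors $e$.

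These conditions allow bounded inputs.

### 3.2 Main Results

**Theorem 1 (Exact operating regime).** *We have $\Gamma(\mathcal C)<\infty$ if and only if $\lambda\sqrt k<2s$. In that case $\mathcal C$ is a compression operator with*
$$\gamma=\lambda\big(2-\lambda(1+\beta^*)\big)\frac kd,\qquad \beta^*=\begin{cases}k/(4s^2),&k\le4s^2,\\ \sqrt k/s-1,&k>4s^2.\end{cases}$$
*If $\lambda\sqrt k\ge2s$, the gain is infinite under every rule for choosing $n_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$.*

Theorem 1 concerns worst-case inputs. Strictly above the threshold, ordinary inputs suffice and the growth is exponential.

**Theorem 2 (Almost sure divergence).** *Let $\lambda\sqrt k>2s$. Suppose that (i) the inputs are noisy, or (ii) $u_0$ is a fixed vector with $W(u_0)>0$ and all later inputs vanish. Then there is $c>0$ such that*
$$\liminf_{t\to\infty}\frac1t\log\|m_t\|\ge c\qquad\text{almost surely.}$$
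*In case (i), $c$ depends only on $k,s,\lambda$.*

Case (ii) includes every vector with $k$ nonzero entries of equal magnitude.

**Corollary 1 (Divergence for every learning rate).** *Let $\lambda\sqrt k>2s$. Suppose each $f^{(r)}$ has bounded gradients, which are observed with independent $N(0,\varsigma^2I)$ noise, $\varsigma>0$. Then for every $R$, $H$ and $\eta>0$, Qsparse-local-SGD satisfies $\limsup_t\frac1t\log\|x_t\|>0$ almost surely.*

This applies to smooth convex objectives that meet both assumptions of [BDKD19, Section 3.1]. We do not optimize the constant $c$, but for plain QSGD the growth in expectation has an explicit rate.

**Theorem 3 (Dimension-free growth rate).** *Let $\lambda=1$ and $k=d>4s^2$. Suppose $\mathbb E[u_t\mid\mathcal F_t]=0$ and $\mathbb E\|u_t\|^2\le G^2$ for $t\ge1$. Then*
$$\mathbb E\|m_{t+1}\|_1\ge\Big(1+\frac1{54s^2}\Big)^t\big(\mathbb EW(u_0)-108s^3G\big).$$

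**Remark 1.** In the method of [WHHZ18] without memory decay, the vector being quantized obeys (1) with $k=d$, $\lambda=\alpha$ and $u_t=g_t-(1-\alpha)g_{t-1}$, where $g_t$ is the stochastic gradient. For their CIFAR-10 quantizer (buckets of 4096 entries, $s=4$), our threshold is $\alpha=0.125$. Their parameter study reports convergence at $\alpha=0.1$ and failure at $\alpha=0.15$.

### 3.3 Proof Outlines

The stable half of Theorem 1 is a variance calculation (Appendix A.5). For everything else, assume
$$\delta:=1-2\tau/\sqrt k\ge0 .$$
Both $\|\mathrm{Top}_k\cdot\|_1$ and $\|\mathrm{Top}_k\cdot\|$ are norms, so $h$ is $1$-Lipschitz and $W$ is $2\sqrt k$-Lipschitz. Also, every entry of $x'$ is at most $\tau h(x)$ in magnitude. Hence
$$|W(x)|\le k\,h(x),\qquad W(x)\le\sqrt k\|x\|,\qquad h(x')\le\sqrt k\,h(x).\tag{2}$$
Let $e(x)$ be the unit vector with entries $\operatorname{sign}(x_i)/\sqrt k$ on $S(x)$, where $\operatorname{sign}(0)=1$. By the triangle inequality,
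$$W(x+a\,e(x))\ge W(x)+a\delta\sqrt k\qquad(a\ge0).\tag{3}$$

The central fact is that compression never decreases $W$. On a unit grid, rounding a magnitude $v\in[0,1]$ leaves a residual of magnitude $v$ or $1-v$, and so preserves $v-v^2$. Under Euclidean normalization, $W$ is the sum of these terms up to a constant. Changing to the new grid width then adds a square.

**Lemma 1 (Monotonicity).** *For every $x\neq0$ and every outcome of the rounding,*
$$W(x')\ge W(x)+\tau^2\frac{(h(x')-h(x))^2}{h(x)} .$$
*If $W(x)>0$, the ratio $Y=h/W$ satisfies $Y(x')\le Y(x)+1/(4\tau^2)$.*

This gives the unstable half of Theorem 1. Take $u_t=e(m_t)$. If $\delta>0$, then Lemma 1, (2) and (3) give $\|m_t\|\ge\delta t$. If $\delta=0$, then by induction $z_t$ has $k$ nonzero entries, each of magnitude $h(z_t)/2$. Rounding can only change their signs, so $\|m_t\|=t$.

Now let $\delta>0$. For exponential growth we need $W$ to increase often.

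**Lemma 2 (Jumps and drift).** *There are $c_0,c_1,c_2>0$, depending only on $k,s,\lambda$, with the following properties. Call the event $W(x')\ge W(x)+c_1h(x)$ a jump.*

*(a) If $W(x)>0$, a jump has probability at least $\min\{c_0,\lambda/(2Y(x))\}$.*

*(b) For all $x$, the drift $D(x):=\mathbb EW(x')-W(x)$ is at least $c_2\max\{|W(x)|,\ \mathbb Eh(x')-h(x)\}$.*

By (2), a jump from a state with $W(x)>0$ gives
$$W(x')\ge(1+c_1/k)W(x),\qquad Y(x')\le\sqrt k/c_1 .\tag{4}$$
The probability in (a) is not bounded below, since a state with $4\tau^2$ entries near half a grid width and all others near zero barely moves. However, Lemma 1 limits how fast $Y$ can grow between jumps. This is enough for the waiting time to have finite mean.

The next two lemmas allow any fixed initial memory $m_0$.

**Lemma 3 (Escape).** *For every $A\ge\sqrt k/c_1$ there are $c>0$ and numbers $K_\epsilon$, $0<\epsilon<1$, such that the following holds. If $\mathbb E\|u_t\|^2\le G^2$ for all $t$, $W(m_0)>K_\epsilon G$ and $Y(m_0)\le A$, then $\liminf_t\frac1t\log W(m_t)\ge c$ with probability at least $1-\epsilon$.*

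**Lemma 4 (Entry).** *Let the inputs be noisy, let $A=\max\{\sqrt k/c_1,2/c_2\}$, and let $K\ge1$. The memory visits $\Lambda=\{W\ge K,\ h\le AW\}$ with probability at least some $\pi>0$ that does not depend on $m_0$.*

*Proof of Theorem 2.* For (ii), apply Lemma 3 with initial memory $u_0$, $G=0$ and $A\ge Y(u_0)$, and let $\epsilon\to0$.

For (i), take $A$ as in Lemma 4 and $K=K_{1/2}G+1$. Let $E$ be the event that $W(m_t)$ is eventually positive and $\liminf_t\frac1t\log W(m_t)\ge c$. The assumptions hold conditionally on any history, so Lemmas 4 and 3 give $\Pr[E\mid\mathcal F_t]\ge\pi/2$ for every $t$. By Lévy's zero–one law, $\Pr[E]=1$.

In both cases (2) transfers the growth of $W(m_t)$ to $\|m_t\|$. ∎

## 4 Max-Norm Normalization

**Definition 3 (Fine quantizer).** Let $0<\theta\le1$. A quantizer acting on the $k$ selected entries of $x$ is *$\theta$-fine* if it rounds each of them, without bias, to one of its two neighbors in an equally spaced grid of width at most $\theta\|x\|_\infty$.

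The quantizer $Q_s^\infty$ is $(1/s)$-fine, and $s=1$ gives TernGrad [WXY+17]. The quantizer with $\ell\ge3$ levels between the smallest and largest entry, also considered in [BDKD19], is $2/(\ell-1)$-fine. Put
$$\omega=\max\Big\{1-\theta^2,\frac1{4k}\Big\},\qquad \bar\Gamma^2=\frac{16d^2}{\omega k^2}+\frac{8\theta^2d}{\omega^3}.$$

### 4.1 Main Results

**Theorem 4 (Memory with and without scaling).**

*(i) If $Q$ is $\theta$-fine, then $\Gamma(Q\,\mathrm{Top}_k)\le\bar\Gamma$ for every $k$.*

*(ii) If $s\ge2$ and $k\le d/2$, then*
$$\frac18\Big(\frac dk+\frac{\sqrt d}s\Big)\le\Gamma(Q_s^\infty\mathrm{Top}_k)\le5\Big(\frac dk+\frac{\sqrt d}s\Big).$$

*(iii) If $\lambda Q_s^\infty\mathrm{Top}_k$ is a compression operator, then $\lambda<8s/\sqrt k$ and its gain is at least $\frac d{16s\sqrt k}-\frac12$.*

Thus for $k\le s\sqrt d$ the gain is $\Theta(d/k)$, and the number of levels does not affect its order. For $s=2$ and $k\approx\sqrt d$, the unscaled gain is $\Theta(d^{1/2})$, while every contractive scaling has gain $\Omega(d^{3/4})$. For this quantizer, the ordering suggested by [BDKD19, Remark 2] can therefore be reversed.

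**Theorem 5 (Smooth non-convex case with fixed learning rate).** *Let each $f^{(r)}$ have an $L$-Lipschitz gradient, and let $f\ge f^*$. Suppose the stochastic gradients are sampled independently, are unbiased with variance at most $\sigma^2$, and have second moment at most $G^2+B^2\|\nabla f(x)\|^2$ at $x$. Run Qsparse-local-SGD for $T/H$ rounds with an unscaled $\theta$-fine quantizer and $\eta\le\min\{1/L,\,1/(4LBH\bar\Gamma)\}$. Then a uniformly chosen local iterate $y$ satisfies*
$$\mathbb E\|\nabla f(y)\|^2\le\frac{8(f(x_0)-f^*)}{\eta T}+\frac{4\eta L\sigma^2}R+16\eta^2L^2H^2\bar\Gamma^2G^2 .$$

Take $Q_s^\infty$ with $s\ge2$ and $\eta\propto\sqrt{R/T}$. The rate $O(1/\sqrt{RT})$ then holds for $H=O\big(\min\{k/d,\,s/\sqrt d\}\,T^{1/4}R^{-3/4}\big)$. In [BDKD19, Corollary 1] the minimum is replaced by $\gamma=k/(d(1+\beta))$. Analyses such as [SK19] treat zero-mean noise separately and charge it $1/\gamma$ in place of $1/\gamma^2$. We claim no improvement for that part.

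### 4.2 Proof Outlines

If the selected entries are comparable in size, removing them reduces the Euclidean norm. If they are not, the max norm falls. A weighted sum of the two squared norms decreases in both situations.

**Lemma 5 (Contraction in a mixed norm).** *Let $\mathcal C=Q\,\mathrm{Top}_k$ with $Q$ $\theta$-fine. Set $\kappa=\theta^2k/(2\omega)$ and $\Psi(x)=\|x\|^2+\kappa\|x\|_\infty^2$. Then*
$$\mathbb E\Psi(x')\le\Big(1-\frac k{2d}\Big)\|x\|^2+\Big(1-\frac\omega2\Big)\kappa\|x\|_\infty^2 .$$

Take $x=m_t+u_t$, and apply $(1-\alpha)(a+b)^2\le(1-\frac\alpha2)a^2+\frac2\alpha b^2$ to each term. This gives
$$\mathbb E\Psi(m_{t+1})\le\Big(1-\frac{\omega k}{4d}\Big)\mathbb E\Psi(m_t)+\Big(\frac{4d}k+\frac{2\theta^2k}{\omega^2}\Big)\mathbb E\|u_t\|^2 .$$
Unrolling the recursion proves Theorem 4(i). Summing it gives
$$\sum_{t\le n}\mathbb E\|m_t\|^2\le\bar\Gamma^2\sum_{t<n}\mathbb E\|u_t\|^2 .\tag{5}$$
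Theorem 5 follows from (5) by the perturbed iterate method of [MPP+17, SCJ18]. The lower bounds in Theorem 4 come from two explicit input sequences. Appendix B has the details.

## 5 Conclusion

The variance of a quantizer does not determine whether error compensation can be used with it. Under Euclidean normalization the operating regime is exactly $\lambda\sqrt k<2s$, and no fixed learning rate prevents divergence beyond its boundary. Under max-norm normalization there is no restriction on $k$, and for $s\ge2$ the costs of sparsification and quantization add. We leave open the exact thresholds for other $\ell_q$ norms, for random sparsification and for rotated quantizers.

## A Omitted Details from Section 3

By homogeneity, we assume $h(x)=1$ in Appendices A.1, A.2 and A.7. Write $S=S(x)$, $v_i=|x_i|$, $v_i'=|x_i'|$, $h'=h(x')$, $p=W(x)$ and $\varphi(v)=v-v^2$. Then $\sum_Sv_i^2=\tau^2$. For $i\in S$ we have $v_i'=|v_i-n_i|$, where $n_i$ is a rounding of $\lambda v_i$. Also
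$$p=\sum_Sv_i-2\tau^2=\sum_S\varphi(v_i)-\tau^2.\tag{6}$$

### A.1 Proof of Lemma 1

Let $S'=S(x')$. Since $\sum_{S'}v_i'^2=\tau^2h'^2$,
$$W(x')=\sum_{S'}v_i'-2\tau^2h'=\sum_{S'}\varphi(v_i')-\tau^2+\tau^2(h'-1)^2 .$$
Subtracting (6) gives the identity
$$W(x')-W(x)=\Phi+X+\tau^2(h'-1)^2,\tag{7}$$
where
$$\Phi=\sum_S\big(\varphi(v_i')-\varphi(v_i)\big),\qquad X=\sum_{S'}\varphi(v'_i)-\sum_S\varphi(v_i').$$

Every term of $\Phi$ is nonnegative. If $v_i\le1$, then $v_i'\in\{v_i,1-v_i\}$ and the term is zero. If $v_i>1$, then $0\le v_i'\le v_i$, and $\varphi$ attains its minimum over $[0,v_i]$ at $v_i$.

To bound $X$, put $Z=\sum_Sv_i'^2-\tau^2$ and $Z'=\sum_{S'}v_i'^2-\tau^2$. Pair each $j\in S'\setminus S$ with a distinct $i\in S\setminus S'$. Then $v_i'\le v_j'=v_j\le\tau/\sqrt k\le\frac12$, so
$$\varphi(v_j')-\varphi(v_i')=(v_j'-v_i')(1-v_i'-v_j')\ge\delta(v_j'^2-v_i'^2).$$
Hence
$$X\ge\delta(Z'-Z),\qquad 0\le Z'-Z\le k.\tag{8}$$
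This proves the first claim. For the second, let $p>0$ and $\xi=h'-1$. By the AM–GM inequality,
$$\Big(\frac1p+\frac1{4\tau^2}\Big)(p+\tau^2\xi^2)\ge1+\frac{\tau^2\xi^2}p+\frac p{4\tau^2}\ge1+|\xi|\ge h' .$$
Since $W(x')\ge p+\tau^2\xi^2$, the bound on $Y(x')$ follows. ∎

### A.2 Proof of Lemma 2

The case $x=0$ is trivial. Since $4\tau^2\le k$ and $h'\le\sqrt k$, we have $\tau^2(h'-1)^2=Z'^2/(\tau^2(h'+1)^2)\ge Z'^2/k^2$. By (8), $Z^2\le2Z'^2+2k(Z'-Z)$. Thus (7) gives
$$W(x')-W(x)\ge\Phi+\frac{\delta Z^2}{2k^2}.\tag{9}$$
Here $Z=\sum_SZ_i$, and the terms $Z_i=n_i^2-2n_iv_i$ are independent.

Fix $0<\varepsilon\le1/(10k)$ so small that no multiple of $\frac14$, except possibly $\tau^2$ itself, is within $2k\varepsilon$ of $\tau^2$. Set
$$c_0=\min\{\lambda\varepsilon,(\lambda/2)^k\},\qquad c_1=\delta\varepsilon^2/(2k^2).$$
By (9), a jump occurs whenever $\Phi\ge\varepsilon$ or $|Z|\ge\varepsilon$. All indices below lie in $S$.

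*Case 1: some $v_i\ge1+\varepsilon$.* With probability at least $\lambda$ we have $n_i\ge1$. If then $v_i'\le1$, we get $\Phi\ge-\varphi(v_i)\ge\varepsilon$. Otherwise $1<v_i'\le v_i-1$, and $\Phi\ge1$ because $\varphi'\le-1$ on $[1,\infty)$.

*Case 2: some $v_i\in[\varepsilon,1-\varepsilon]$ has $|v_i-\frac12|\ge\varepsilon$.* The two values of $Z_i$ differ by at least $2\varepsilon$, and each has probability at least $\lambda\varepsilon$. Whatever the other terms are, one of these values gives $|Z|\ge\varepsilon$.

In the remaining cases every $v_i$ is within $\varepsilon$ of $0$, $\frac12$ or $1$. Call it small, middle or large accordingly. A middle entry has $|Z_i|\le2\varepsilon$.

*Case 3: some entry is large.* With probability at least $(\lambda/2)^k$, all small entries have $n_i=0$ and all large entries have $n_i=1$. Then $Z\le-1+2\varepsilon+2k\varepsilon\le-\varepsilon$.

In Cases 1–3 a jump has probability at least $c_0$. This proves (a) and gives $D(x)\ge c_0c_1$. Since $|p|\le k$ and $h'\le\sqrt k$, (b) follows as well.

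*Case 4: every entry is small or middle.* If $n$ entries are middle, then $|\tau^2-n/4|\le2k\varepsilon$, so $n=4\tau^2$. Let $q$ be the sum of the small entries, and let $b=\sum_{\rm middle}(v_i-\frac12)^2$. By (6),
$$p=\sum_{\rm small}\varphi(v_i)-b\in[-b,q].$$
Some small entry has $n_i=1$ with probability at least $1-e^{-\lambda q}\ge\lambda q/2\ge\lambda p/2$. On this event $Z\ge1-2\varepsilon-2k\varepsilon\ge\varepsilon$. This proves (a).

For (b), note that
$$\operatorname{Var}Z=\sum_S\lambda v_i(1-\lambda v_i)(1-2v_i)^2\ge\frac{\lambda(q+b)}4\ge\frac{\lambda|p|}4 .$$
So (9) gives $D(x)\ge\delta\lambda|p|/(8k^2)$. Moreover, $\mathbb EZ=\sum_S\lambda v_i(1-2v_i)=\lambda p$ and $h'-1\le Z'/(2\tau^2)$. By (7) and (8), $\mathbb Eh'-1\le|p|+D(x)/\delta$, which is at most a constant times $D(x)$. ∎

### A.3 Proof of Lemma 3

*Choice of constants.* For $j\ge0$ let
$$\alpha_j=\min\Big\{c_0,\ \frac{3\lambda}{8A+2+2j/\tau^2}\Big\}.$$
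Then $j\alpha_j\to3\lambda\tau^2/2\ge3/2$. Hence a random variable $T$ with $\Pr[T>j]=\prod_{l<j}(1-\alpha_l)$ has a finite mean $\mu$.

Consider a renewal process with gaps distributed as $T$. By the strong law of large numbers there is $B\ge0$ such that, with probability at least $1-\epsilon/2$, it has at least $t/(2\mu)-B$ renewals by every time $t$. Put
$$c=\frac{\log(1+c_1/k)}{2\mu},\qquad w=\tfrac12(1+c_1/k)^{-B}\,W(m_0).$$

By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$ we have $\|u_t\|\le2G(t+1)/\sqrt\epsilon$ for all $t$. Replace all inputs from the first violation onward by zero. It suffices to prove the conclusion for this modified process with probability $1-\epsilon/2$. Define
$$\varepsilon_t=\frac{4\sqrt k\,G(t+1)}{\sqrt\epsilon\,w\,e^{ct}},$$
and choose $K_\epsilon$ so large that $\sum_t\varepsilon_t\le\frac14$. Then $\prod_t(1-\varepsilon_t)\ge\frac34$.

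*Frequency of jumps.* Let $\nu$ be the first $t$ with $W(m_t)<we^{ct}$. For $t<\nu$, the Lipschitz bounds give
$$W(z_t)\ge(1-\varepsilon_t)W(m_t),\qquad Y(z_t)\le\frac{Y(m_t)+\varepsilon_t}{1-\varepsilon_t}.$$
At the start, and after each jump by (4), we have $Y\le A$. Suppose round $t<\nu$ is preceded by exactly $j$ consecutive rounds without a jump. Lemma 1 then gives
$$Y(z_t)\le\frac43\Big(A+\frac14+\frac j{4\tau^2}\Big).$$
By Lemma 2(a), this round is a jump with conditional probability at least $\alpha_j$.

Count every round $t\ge\nu$ as a jump. Each gap between jumps is then, conditionally on the past, stochastically dominated by $T$. So with probability at least $1-\epsilon/2$, the number $J_t$ of jumps before round $t$ satisfies $J_t\ge t/(2\mu)-B$ for all $t$.

*Growth.* On this event, Lemma 1 and (4) give, for every finite $t\le\nu$,
$$W(m_t)\ge\tfrac34(1+c_1/k)^{J_t}\,W(m_0)\ge\tfrac32we^{ct}.$$
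Therefore $\nu=\infty$. ∎

### A.4 Proof of Lemma 4

We show that the grid width stays $O(N)$ for $N$ rounds, and that a constant fraction of these rounds give a chance $\Omega(1/N)$ of entering $\Lambda$.

Assume $m_0\notin\Lambda$. Fix an integer $N\ge\max\{K,\|m_0\|\}$ and a number $M\ge1$ to be chosen. Below, $C$ denotes constants independent of $m_0$, $N$ and $M$. Let $\nu$ be the first $t$ at which $m_t\in\Lambda$, or $h(m_t)>MN$, or $t=N$. If $\Pr[m_\nu\in\Lambda]\ge1/M$ we are done, so assume the contrary.

*Controlling the grid width.* Put $\Sigma=\mathbb E\sum_{t<\nu}D(z_t)$. Summing conditional increments, the Lipschitz bounds and Lemma 2(b) give
$$\mathbb EW(m_\nu)\ge\Sigma-CN,\qquad \mathbb Eh(m_\nu)\le\Sigma/c_2+CN .\tag{10}$$
Outside $\Lambda$ we have $W\le K+h/A\le N+c_2h/2$. On the event $m_\nu\in\Lambda$, (2) gives $W(m_\nu)\le k^{3/2}(MN+\|u_{\nu-1}\|)$. This event has probability below $1/M$, and $\mathbb E\|u_{\nu-1}\|\le GN$. Therefore
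$$\mathbb EW(m_\nu)\le\tfrac{c_2}2\,\mathbb Eh(m_\nu)+CN\le\Sigma/2+CN .$$
With (10), this yields $\Sigma\le CN$ and $\mathbb Eh(m_\nu)\le CN$. By Markov's inequality, $\Pr[\nu<N]\le(C+1)/M$. Fix $M$ so that this is at most $\frac12$. Then $\mathbb E\nu\ge N/2$.

*Counting good rounds.* By Lemma 2(b),
$$\mathbb E\sum_{t<\nu}|W(m_t)|\le\Sigma/c_2+2\sqrt kGN\le C_1N$$
for a constant $C_1$. Call $t$ good if $t<\nu$ and $W(m_t)\ge-4C_1$. The expected number of good rounds is at least $N/4$.

*Entering $\Lambda$.* Fix an integer $n$ with $na\delta\sqrt k/2\ge K+4C_1$, and let $t$ be good. By nondegeneracy, with conditional probability at least a constant $\pi_0>0$,
$$\|u_j-a\,e(m_j)\|\le a\delta/4\qquad(t\le j<t+n).$$
By (3), each of these inputs raises $W$ by at least $a\delta\sqrt k/2$. Compression never lowers $W$, so $W(z_{t+n-1})\ge K$. By (2), $h(z_{t+n-1})\le k^{n/2}(MN+2an)$.

Lemma 2(a) now gives a jump in round $t+n-1$ with probability at least $\pi_1/N$, where $\pi_1>0$ is independent of $m_0$ and $N$. By (4), this jump lands in $\Lambda$.

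So, given that $t$ is good, the first visit to $\Lambda$ falls in $(t,t+n]$ with probability at least $\pi_0\pi_1/N$. Summing over $t$ counts each first visit at most $n$ times. Hence $\pi=\min\{1/M,\ \pi_0\pi_1/(4n)\}$ works. ∎

### A.5 Proof of the Stable Half of Theorem 1

Unbiased rounding of $y\ge0$ has variance $\varphi(y-\lfloor y\rfloor)\le\psi(y)$, where $\psi(y)=\varphi(\min\{y,\frac12\})$ is concave and nondecreasing. For the $k$ selected entries, $\sum y_i^2=s^2$, so their mean is at most $s/\sqrt k$. Jensen's inequality gives $\sum\psi(y_i)\le k\psi(s/\sqrt k)=s^2\beta^*$. Thus
$$\mathbb E\|x'\|^2\le\|x\|^2-\lambda\big(2-\lambda(1+\beta^*)\big)\|\mathrm{Top}_kx\|^2 .$$
If $\lambda\sqrt k<2s$, then $\lambda(1+\beta^*)<2$. It remains to use $\|\mathrm{Top}_kx\|^2\ge\frac kd\|x\|^2$. ∎

### A.6 Proof of Corollary 1

The update of worker 1 is $\eta$ times the sum of $H$ bounded gradients and $H$ Gaussian vectors. With conditional probability at least $\frac12$, the sum of all terms except the last Gaussian lies in a fixed ball. The last Gaussian is independent of that sum, and its density is bounded below on bounded sets. So the inputs of worker 1 are noisy.

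By the proof of Theorem 2, $W(m_t)$ grows exponentially almost surely. By the Borel–Cantelli lemma, $\|u_t\|\le t$ eventually. Hence $W(z_t)$ and $h(z_t)\ge W(z_t)/k$ also grow exponentially.

When $W(z_t)>0$, (6) gives a selected entry with $\varphi(v_i)\ge1/k$. Both of its roundings have probability at least $\lambda/k$. Whatever the other workers send, one of these roundings makes $\|x_{t+1}-x_t\|\ge h(z_t)/(2R)$. By the conditional Borel–Cantelli lemma, this happens infinitely often. ∎

### A.7 Proof of Theorem 3

We first show that, for all $x$,
$$\mathbb EW(x')\ge\Big(1+\frac1{54s^2}\Big)W(x).\tag{11}$$
By Lemma 1 we may assume $p>0$. Here $\tau=s$ and $Z=s^2(h'^2-1)$.

Let $a_i=\varphi(v_i-\lfloor v_i\rfloor)\in[0,\frac14]$. Then $v_i'^2\in[0,1]$ has mean $a_i$ and variance $a_i(1-4a_i)$. By (6), $\bar p:=\mathbb EZ=\sum a_i-s^2\ge p$. Since $s^2$ is an integer,
$$V:=\operatorname{Var}Z\ge\tfrac12\sum_i\operatorname{dist}\big(a_i,\tfrac14\mathbb Z\big)\ge\tfrac12\operatorname{dist}\big(\bar p,\tfrac14\mathbb Z\big).$$
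Treating $\bar p\le\frac18$ and $\bar p>\frac18$ separately gives $\mathbb EZ^2\ge\max\{\bar p^2,\bar p/8\}$. The centered summands of $Z$ are independent and bounded by 1, so
$$\mathbb EZ^3\le\bar p^3+3\bar pV+V\le(3\bar p+1)\mathbb EZ^2 .$$
We also have $s^2(h'-1)^2=Z^2/(s^2(1+h')^2)\ge Z^2/(4s^2+2Z)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$D(x)\ge\frac{(\mathbb EZ^2)^2}{4s^2\mathbb EZ^2+2\mathbb EZ^3}\ge\frac{\mathbb EZ^2}{4s^2+2+6\bar p}\ge\frac{\bar p}{32s^2+22}\ge\frac p{54s^2}.$$
This proves (11).

For $t\ge1$, Jensen's inequality gives $\mathbb E\|z_t\|_1\ge\mathbb E\|m_t\|_1$, and so $\mathbb EW(z_t)\ge\mathbb EW(m_t)-2sG$. With (11), the numbers $w_t=\mathbb EW(z_t)-108s^3G$ satisfy $w_{t+1}\ge(1+\frac1{54s^2})w_t$. Finally, $\mathbb E\|m_{t+1}\|_1\ge\mathbb EW(m_{t+1})\ge w_t$. ∎

## B Omitted Details from Section 4

### B.1 Proof of Lemma 5

Let $a=\|x\|_\infty^2>0$ and $b=\|\mathrm{Top}_kx\|^2/k\le a$. Write the largest squared rounding error as $\xi a$, so that $0\le\xi\le\theta^2\le1$.

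A given rounding error exceeds $1-\frac1{2k}$ times the grid width with probability at most $\frac1{2k}$. Hence $\xi\le1-\frac1{2k}$ with probability at least $\frac12$. Together with $\xi\le\theta^2$, this gives $\mathbb E\xi\le1-\omega$.

Every unselected entry has square at most $b$. Therefore
$$\|x'\|_\infty^2\le\max\{\xi a,b\}\le b+\xi(a-b),\qquad\text{so}\qquad\mathbb E\|x'\|_\infty^2\le a-\omega(a-b).$$
Each rounding has variance at most $\theta^2a/4$, so $\mathbb E\|x'\|^2\le\|x\|^2-kb+\theta^2ka/4$. Combining the two bounds with $\kappa\omega=\theta^2k/2$ gives
$$\mathbb E\Psi(x')\le\|x\|^2-\Big(1-\frac{\theta^2}2\Big)kb+\Big(1-\frac\omega2\Big)\kappa a .$$
The lemma follows from $\theta\le1$ and $kb\ge\frac kd\|x\|^2$. ∎

### B.2 Proof of Theorem 4

Part (i) was proved in Section 4.2. With $\theta=1/s$ and $\omega\ge\frac34$, it gives the upper bound in (ii).

*A constant input.* Let $\mathcal C=\lambda Q_s^\infty\mathrm{Top}_k$ and $u_t=u=(1,\dots,1)/\sqrt d$. Since $\|x'\|_\infty\le\|x\|_\infty$, we have $\|z_j\|_\infty\le(j+1)/\sqrt d$. A message has at most $k$ nonzero entries, each of magnitude at most $\lambda\|z_j\|_\infty$. Hence
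$$\|m_t\|\ge\langle u,m_t\rangle\ge t-\frac{\lambda k\,t(t+1)}{2d}.$$
Put $y=d/(\lambda k)$. The right side is concave in $t$ and equals $(y-1)/2$ at both $t=y-1$ and $t=y$. Taking $t=\lfloor y\rfloor$ gives
$$\Gamma\ge\frac12\Big(\frac d{\lambda k}-1\Big).\tag{12}$$

*An input with one large entry.* Let $\lambda=1$ and $a=(4s^2+1)^{-1/2}$. For $0\le t\le d-2$, take $u_t=a(2s\,\mathbf e_1+\mathbf e_{t+2})$, where $\mathbf e_i$ are the standard basis vectors. By induction, $z_t$ has first entry $2sa$ and all other entries in $\{0,\pm a\}$. The grid width is $2a$. So the first entry is sent exactly, and the others can only change sign. Thus $\|m_{d-1}\|=a\sqrt{d-1}\ge\sqrt d/(4s)$.

For $\lambda=1$ and $k\le d/2$, (12) gives $\Gamma\ge d/(4k)$. Averaging the two lower bounds proves (ii).

*Contractive scalings.* The bound $\lambda<8s/\sqrt k$ is trivial if $k<4s^2$. Otherwise, let $x$ have one entry equal to 1, $k-1$ entries equal to $1/\sqrt k$, and zeros elsewhere. Then $\|x\|^2<2$, and quantization has total variance
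$$V=\frac{k-1}{\sqrt k}\Big(\frac1s-\frac1{\sqrt k}\Big)\ge\frac{k-1}{2s\sqrt k}.$$
Contraction requires $(1-\lambda)^2\|x\|^2+\lambda^2V<\|x\|^2$. This means $\lambda<2/(1+V/\|x\|^2)\le8s/\sqrt k$. Substituting in (12) proves (iii). ∎

### B.3 Proof of Theorem 5

Let $y^{(r)}_{t,j}$ be the iterate of worker $r$ after $j$ local steps of round $t$, and let $g^{(r)}_{t,j}$ be its stochastic gradient. Bars denote averages over workers. By (1), the virtual iterate $\tilde x_{t,j}=\bar y_{t,j}-\bar m_t$ satisfies
$$\tilde x_{t,j+1}=\tilde x_{t,j}-\eta\bar g_{t,j},\qquad\tilde x_{t,H}=\tilde x_{t+1,0}.$$
With sums over all workers, all rounds and $0\le j<H$, define
$$\mathcal A=\frac1R\sum\mathbb E\|\nabla f(y^{(r)}_{t,j})\|^2,\quad \mathcal D=\frac1R\sum\mathbb E\|y^{(r)}_{t,j}-\tilde x_{t,j}\|^2,\quad \mathcal G=\frac1R\sum\mathbb E\|g^{(r)}_{t,j}\|^2 .$$
Smoothness and $\eta\le1/L$ give
$$\mathbb Ef(\tilde x_{t,j+1})\le\mathbb Ef(\tilde x_{t,j})-\frac\eta2\mathbb E\|\nabla f(\tilde x_{t,j})\|^2+\frac{\eta L^2}{2R}\sum_r\mathbb E\|y^{(r)}_{t,j}-\tilde x_{t,j}\|^2+\frac{\eta^2L\sigma^2}{2R}.$$
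Summing, and using $\|\nabla f(y)\|^2\le2\|\nabla f(\tilde x)\|^2+2L^2\|y-\tilde x\|^2$, we obtain
$$\mathcal A\le\frac{4(f(x_0)-f^*)}\eta+\frac{2\eta L\sigma^2T}R+4L^2\mathcal D.\tag{13}$$
The variance decomposition over workers gives
$$\frac1R\sum_r\|y^{(r)}_{t,j}-\tilde x_{t,j}\|^2\le\frac1R\sum_r\Big(\|m_t^{(r)}\|^2+\|y^{(r)}_{t,j}-x_t\|^2\Big).$$
Both $\|u_t^{(r)}\|^2$ and $\|y_{t,j}^{(r)}-x_t\|^2$ are at most $\eta^2H\sum_{l<H}\|g^{(r)}_{t,l}\|^2$. By (5),
$$\mathcal D\le\eta^2H^2(1+\bar\Gamma^2)\,\mathcal G\le2\eta^2H^2\bar\Gamma^2(G^2T+B^2\mathcal A).$$
Substitute this in (13). By the condition on $\eta$, the coefficient of $\mathcal A$ on the right is at most $\frac12$. Rearranging and dividing by $T$ completes the proof. ∎
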